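# Learning first-order Horn theories from satisfiability with queries

Claude

*Autonomous unpublished manuscript*

## Abstract

De Raedt asked whether the query learnability of Horn theories survives in learning from satisfiability, in the presence of a background theory, and in first-order logic. We study learning from satisfiability with examples that may use symbols outside the target's alphabet. All first-order Horn theories are shown to be exactly learnable in polynomial time with membership and equivalence queries, provided that the counterexamples are Horn. For function-free or range-restricted Horn theories this proviso is unnecessary. No bound is placed on arity, variables or recursion. The time bound relies on the teacher's ability to decide satisfiability.

We also show that the cost of learning a function-free clausal theory from membership queries alone is its number of characteristic models, up to a polynomial in that number and the size of the theory. Finally, exponential lower bounds hold for propositional theories with two positive literals per clause, and for propositional Horn theories with a 2-CNF background theory, when hypotheses are clausal theories over the target's alphabet.

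**Keywords:** inductive logic programming, computational learning theory, learning from satisfiability, Horn theories, queries.

## 1 Introduction

[De Raedt, 1997] arranged the logical formalizations of concept-learning in a hierarchy. Learning from interpretations is at the bottom, followed by learning from entailment and learning with a background theory. At the top is learning from satisfiability, in which an example is an entire clausal theory. A passive learner can only lose by moving up. For a learner that asks queries the situation is unclear, because its questions gain power while the counterexamples become harder to use.

Propositional Horn theories are learnable with queries in the two lowest settings [Angluin *et al.*, 1992; Frazier and Pitt, 1993]. De Raedt asked whether this persists in the two highest settings, whether it extends to fragments of first-order logic, and whether any reasonable class is learnable from satisfiability. We give three answers for exact learning with queries.

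Firstly, the class of **all first-order Horn theories** is learnable from satisfiability in polynomial time, with Horn hypotheses, if the teacher's counterexamples are Horn (Theorem 2). A Horn counterexample exists whenever any counterexample does. For function-free or range-restricted Horn theories, and so for Horn-CNF, arbitrary counterexamples are allowed. By comparison, the algorithms for these classes in the lower settings are exponential in the arity and in the number of variables [Khardon, 1999; Arias and Khardon, 2002].

Secondly, we determine what membership queries achieve alone. For every decidable clause language, a learner with a bound on the target's size is polynomially competitive with the shortest teaching sample for twice that bound (Theorem 3). Without a size bound, a function-free clausal theory can be identified exactly when it has a finite characteristic set of models. The size of that set governs the cost (Theorem 4).

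Thirdly, Horn-CNF is **not** polynomially learnable with a background theory. Nor are propositional theories with two positive literals per clause polynomially learnable from satisfiability (Theorem 5). Both bounds are unconditional, and both concern clausal hypotheses over the target's alphabet.

Two features of the setting are essential to the positive results. Examples may contain new symbols, and the teacher decides first-order satisfiability. Our learners use the teacher to carry out computations as well as to obtain information, so they are not practical procedures. Theorem 5 shows that free computation does not by itself make a class learnable. The additional ingredient for Horn theories is structural: if a family of short Horn theories cannot be split by a query, one short Horn theory represents its majority opinion (Theorem 1).

Section 2 fixes the logic. Section 3 defines the learning problem and shows what a single example can express. Section 4 proves the results. Sections 5 and 6 discuss related work and open questions.

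## 2 Logic

We use first-order logic without equality. A ***clausal theory*** is a finite conjunction of universally quantified clauses. A clause is ***Horn*** if it has at most one positive literal. It is ***function-free*** if its terms are variables or constants. A Horn clause is ***range-restricted*** if every non-constant term or subterm of its head also occurs in its body.

For a clause $C$, we write $\neg C$ for the ground unit clauses obtained by negating $C$ and replacing its variables by new constants. Different negated clauses receive different constants. In a disjunction $C\vee D$ the variables are renamed apart. Hence $C \vee D$ is false in a structure exactly when both $C$ and $D$ are.

The size $|H|$ of a theory is its length in bits. Theories are coded by concatenating clauses, so $|H\wedge H'|\le |H|+|H'|$. There are fewer than $2^{s+1}$ theories of size at most $s$, and each has at most $s$ clauses.

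We will need only finitely much information about a structure, even an infinite one. Let $\mathcal C$ be a finite set of Horn clauses.

**Definition 1** *The* profile *of a structure $M$ is the pair $(\beta_M,\nu_M)$. Here $\beta_M$ consists of the clauses of $\mathcal C$ whose body is true in $M$ under some assignment, and $\nu_M\subseteq\beta_M$ consists of the clauses of $\mathcal C$ that are false in $M$. A profile $P$* violates *the clauses in $\nu_P$. It* satisfies *a theory $H\subseteq\mathcal C$ if $H\cap\nu_P=\emptyset$.*

The product of two profiles is defined by
$$\beta_{P\times Q}=\beta_P\cap\beta_Q,\qquad \nu_{P\times Q}=(\nu_P\cup\nu_Q)\cap\beta_P\cap\beta_Q .$$

**Property 1** *The profile of a direct product of two structures is the product of their profiles.*

**Proof:** An assignment in the product is a pair of assignments, and an atom is true under the pair when it is true under both. So a body is satisfiable in the product exactly when it is satisfiable in both factors. A Horn clause fails in the product exactly when it fails in one factor and its body is satisfiable in the other. $\square$

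In particular, the models of a Horn theory are closed under finite products.

**Definition 2** *For $\gamma\subseteq\mathcal C$ and $C\in\mathcal C$, the* guarded clause *$[\gamma]C$ is obtained by adding the bodies of all clauses of $\gamma$ to the body of $C$, with variables renamed apart.*

**Example 1** *Let $C$ be $reach(X,Y)\leftarrow edge(X,Y)$, and let $\gamma$ contain only $alarm(X)\leftarrow open(X)$. Then $[\gamma]C$ is $reach(X,Y)\leftarrow edge(X,Y)\wedge open(Z)$.*

The clause $[\gamma]C$ is false in $M$ exactly when $\gamma\subseteq\beta_M$ and $C\in\nu_M$. Its truth therefore depends only on the profile, and is preserved by products. Guarded clauses are Horn. They are function-free or range-restricted if the clauses of $\mathcal C$ are.

## 3 Concept-learning

### 3.1 Concept-learning with queries

The target $T$ and all hypotheses are clausal theories over a finite alphabet $\Sigma$ known to the learner. The following coverage relations are taken from [De Raedt, 1997].

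**Definition 3** *In* learning from satisfiability*, an example is a clausal theory $e$, and $H$ covers $e$ if $H\wedge e$ is satisfiable. In the* intensional *setting with a known background theory $B$, an example is a clause $c$, and $H$ covers $c$ if $B\wedge H\models c$.* Learning from entailment *is the case of empty $B$.*

Examples may use new constant, function and predicate symbols from a fixed countable supply. De Raedt's reductions already extend the alphabet of the examples by Skolem constants.

**Definition 4** [Angluin, 1988] *A* membership query *asks whether $T$ covers an example. An* equivalence query *presents a hypothesis. The teacher accepts it if it covers the same examples as $T$, and otherwise returns an example on which they differ. A learner runs in* polynomial time *if, at every moment, its time is bounded by a polynomial in $|\Sigma|$, $|T|$ and the size of the longest counterexample received so far.*

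Learners are deterministic, and writing a query counts towards their time. Polynomial dependence on $|\Sigma|$ is left implicit below.

We have $T\models C$ exactly when $T$ does not cover the Horn example $\neg C$. Consequently, in learning from satisfiability, acceptance means logical equivalence. Moreover, every incorrect hypothesis has a Horn counterexample.

### 3.2 What an example can express

**Property 2** *Let a program $\pi$ enumerate a possibly infinite set $S$ of clauses, which may contain new symbols. In time polynomial in $|\pi|$ one can construct an example $e_\pi$ such that, for every clausal theory $T$ over $\Sigma$, $T\wedge e_\pi$ is satisfiable if and only if $T\cup S$ is.*

**Proof:** By Herbrand's theorem we may replace $S$ by its ground instances over $\Sigma$ and the supply of new symbols. Regard each ground term whose outermost symbol is new as a constant $d_i$. Regard each ground atom with a new predicate as a proposition $z_i$. This is an effective renaming of the Herbrand interpretations. We may therefore assume that $S$ is ground and that its only new symbols are the $d_i$ and $z_i$.

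Represent $d_i$ by a numeral $\bar i$ built from two new symbols, and represent $z_i$ by the atom $z(\bar i)$. For each predicate $p$ of $\Sigma\cup\{z\}$, introduce function symbols $p^+$ and $p^-$. A ground literal is then coded by a term $p^{\pm}(\bar t)$, and a ground clause by a list of such terms.

Definite programs can enumerate any recursively enumerable set [Tärnlund, 1977]. Take a definite program, all of whose predicates are new, that entails $out(c)$ exactly for the codes $c$ of members of $S$. It consists of a fixed interpreter, a fact containing $\pi$, and one clause per function symbol or constant to turn descriptions into terms. Obtain $e_\pi$ by adding
$$holds(X)\leftarrow out(X),\qquad \leftarrow holds(nil),\qquad true(L)\vee holds(R)\leftarrow holds(cons(L,R)),$$
and, for each $p$,
$$p(\bar X)\leftarrow true(p^+(\bar X)),\qquad \leftarrow true(p^-(\bar X))\wedge p(\bar X).$$
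In a model of $e_\pi$, every clause of $S$ has a true literal. This gives one direction.

Conversely, let $M$ be a Herbrand model of $T\cup S$. Map the ground terms over the alphabet of $T\wedge e_\pi$ into $M$ as follows. Send $\bar i$ to $d_i$, send every other term with a new outermost symbol to $d_0$, and commute with the symbols of $\Sigma$. Pull back the predicates of $\Sigma$ along this map. As $T$ is universal and has no equality, it remains true.

Give $z(\bar i)$ the value of $z_i$. Let $true$ hold exactly of the codes of true literals. Let $holds$ be true exactly of the terms $cons(l,r)$ with $true(l)$ or $holds(r)$. Interpret the predicates of the definite program by its least model. The result satisfies $T\wedge e_\pi$. $\square$

Suppose that a short program lists examples $e_1,\dots,e_N$. Then one short query tells whether $T$ covers at least one of them. To see this, take new propositions $y_i$ and apply Property 2 to the clauses $y_1\vee\dots\vee y_N$ and $\neg y_i\vee D$, for $D\in e_i$. We call this a ***disjunctive query***.

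Each of our learners first asks whether $T$ covers the empty theory. If not, it outputs the empty clause. From now on we therefore assume that the target is satisfiable.

**Property 3** *Using membership queries and time polynomial in $|\pi|+b$, a learner can:*

1. *decide whether a program $\pi$ halts;*
2. *obtain the output of a halting program $\pi$, if it has at most $b$ bits;*
3. *given a program $\pi$ that enumerates a set with fewer than $2^b$ elements, obtain a halting program of length $|\pi|+O(b)$ that lists the set.*

**Proof:** For (1), apply Property 2 to a program that outputs the empty clause if $\pi$ halts, and nothing otherwise. For (2), use (1) to find the length and each bit of the output. For (3), the statement that at least $j$ distinct elements appear is a halting question. Binary search gives the number of elements. The new program runs $\pi$ until that many have appeared. $\square$

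For instance, unsatisfiability is recursively enumerable. In time polynomial in $t$, the learner can thus obtain a program that decides the satisfiability of every clausal theory of size at most $t$.

## 4 Computational learning theory

### 4.1 Horn theories

We treat two cases together.

* **Case A.** Targets are arbitrary Horn theories. The permitted counterexamples are Horn theories.
* **Case B.** Targets are function-free Horn theories, or targets are range-restricted Horn theories. Every clausal theory is a permitted counterexample.

In both cases a membership query may be any clausal theory.

Fix $s\ge1$. Let $\mathcal C$ consist of the clauses of the target language that have size at most $s$. Let $\mathcal E$ consist of the permitted counterexamples of size at most $s$. Let $q(s)\ge s$ be a polynomial bounding the size of any theory of at most $s^2$ guarded clauses $[\gamma]C$ with at most $s+1$ clauses in each $\gamma$.

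**Definition 5** *A set $\mathcal P$ of profiles of structures is* adequate *if it is closed under products and has the following property. Whenever a Horn theory $H$ over $\Sigma$ of size at most $q(s)$ covers some $e\in\mathcal E$, some model of $H\wedge e$ has its profile in $\mathcal P$.*

**Property 4** *In time polynomial in $s$, the learner can obtain a halting program that lists an adequate set.*

**Proof:** In Case B, take the profiles of all structures. A pair $(\beta,\nu)$ with $\nu\subseteq\beta\subseteq\mathcal C$ is such a profile exactly when the following are jointly satisfiable:

* the clauses of $\mathcal C\setminus\nu$, and $\neg C$ for each $C\in\nu$;
* the clauses $\leftarrow body(C)$ for $C\in\mathcal C\setminus\beta$, and the Skolemized bodies of the clauses in $\beta$.

This is decidable, because in either language forward chaining involves only finitely many ground terms.

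In Case A, consider all satisfiable Horn theories $E$ of size at most $q(s)+s$, with new symbols allowed. Define
$$\begin{aligned}
\beta(E)&=\{C\in\mathcal C: E\wedge(\leftarrow body(C))\text{ is unsatisfiable}\},\\
E^*&=E\cup\{\leftarrow body(C): C\in\mathcal C\setminus\beta(E)\},\\
\nu(E)&=\{C\in\beta(E): E^*\wedge\neg C\text{ is satisfiable}\}.
\end{aligned}$$
We claim that some model of $E$ has profile $(\beta(E),\nu(E))$.

Start with any model of $E$. For each $C\notin\beta(E)$, multiply it by a model of $E$ in which the body of $C$ is unsatisfiable. Since $E$ is Horn, Property 1 shows that the product is a model of $E^*$. Every model $M$ of $E^*$ has $\beta_M=\beta(E)$ and $\nu_M\subseteq\nu(E)$. Now, for each $C\in\nu(E)$, multiply by a model of $E^*$ in which $C$ is false. By Property 1 the result has the claimed profile.

Apply Property 3(3) successively to three enumerable sets:

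* the unsatisfiable Horn theories of size at most $q(s)+s$;
* the pairs $(E,C)$ with $C\in\beta(E)$;
* the pairs $(E,C)$ for which $E^*\wedge\neg C$ is unsatisfiable.

Each has $2^{O(q(s))}$ elements. This gives a halting program of polynomial length for the profiles $(\beta(E),\nu(E))$, and hence for their closure under products. That closure is adequate, because each $H\wedge e$ in Definition 5 is one of the theories $E$. $\square$

Let $\mathcal P$ be adequate, and let $V$ be a nonempty set of theories $H\subseteq\mathcal C$ of size at most $s$. For $X\subseteq\mathcal P$, let $\mu(X)$ be the fraction of $V$ that is satisfied by at least one profile in $X$. Put
$$\theta=1/(s+2)^2 ,$$
and call $X$ ***balanced*** if $\theta\le\mu(X)\le1-\theta$.

**Theorem 1** *If no subset of $\mathcal P$ is balanced, there is a theory $h$ of at most $s^2$ guarded clauses, each with at most $s+1$ clauses in its guard, that labels every $e\in\mathcal E$ in agreement with more than a fraction $1-\theta$ of $V$.*

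**Proof:** *Step 1: the majority class.* Let $K=\{P\in\mathcal P:\mu(\{P\})>1-\theta\}$. Every other profile of $\mathcal P$ has $\mu(\{P\})<\theta$. If $P,Q\in K$, then $\mu(\{P\times Q\})>1-2\theta\ge\theta$. So $K$ is closed under products.

Add the profiles of $\mathcal P\setminus K$ to the empty set one at a time. Each raises $\mu$ by less than $\theta$, so $\mu$ cannot jump over the interval $[\theta,1-\theta]$. Hence $\mu(\mathcal P\setminus K)<\theta$. Call $H\in V$ ***tight*** if no profile of $\mathcal P\setminus K$ satisfies it. More than a fraction $1-\theta$ of $V$ is tight.

*Step 2: axioms for $K$.* We construct sets $\emptyset=\Gamma_0\subseteq\Gamma_1\subseteq\cdots$ of guarded clauses, all true throughout $K$. Stop if no profile of $\mathcal P\setminus K$ satisfies $\Gamma_{i-1}$. Otherwise choose such a profile $G_i$ for which $\gamma_i=\beta_{G_i}$ is minimal under inclusion. Then
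$$P\in\mathcal P,\quad P\text{ satisfies }\Gamma_{i-1},\quad \beta_P\subsetneq\gamma_i\quad\Longrightarrow\quad P\in K. \tag{1}$$

Let $K_i=\{P\in K:\gamma_i\subseteq\beta_P\}$. If $K_i$ is empty, choose a tight $H_i$ and add $[\gamma_i]C$ for every $C\in H_i$. These clauses hold vacuously in $K$.

If $K_i$ is nonempty, let $M_i\in K_i$ be the product of all its members. Choose a tight $H_i$ satisfied by $M_i$, which is possible since $2\theta<1$. Add $[\gamma_i]C$ for every $C\in H_i\cap\beta_{M_i}$. If a member of $K_i$ violated such a $C$, then $M_i$ would violate it too. So the added clauses are again true throughout $K$.

*Step 3: there are at most $s$ stages.* For $i<j$ we find a profile $N_{ij}\in K$ that violates every clause violated by both $G_i$ and $G_j$.

If $\gamma_i\not\subseteq\gamma_j$, take $N_{ij}=G_i\times G_j$. It violates the common clauses. It satisfies $\Gamma_{i-1}$, and $\gamma_i\cap\gamma_j\subsetneq\gamma_i$, so it lies in $K$ by (1).

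Suppose instead that $\gamma_i\subseteq\gamma_j$. Since $H_i$ is tight, $G_j$ violates some $C\in H_i$. As $G_j$ satisfies $\Gamma_i$, the clause $[\gamma_i]C$ was not added at stage $i$. Hence $K_i$ is nonempty and $C\in\gamma_j\setminus\beta_{M_i}$. Take $N_{ij}=G_j\times M_i$. It satisfies $\Gamma_{j-1}$, and $\gamma_j\cap\beta_{M_i}\subsetneq\gamma_j$, so it lies in $K$ by (1) for stage $j$. A clause violated by both $G_i$ and $G_j$ belongs to $\gamma_i\subseteq\beta_{M_i}$, and is therefore violated by $N_{ij}$.

Assume that there are $s+1$ stages, and draw $H$ uniformly from $V$. Each event "$G_i$ satisfies $H$" and each event "$N_{ij}$ does not satisfy $H$" has probability below $\theta$. There are $(s+1)(s+2)/2<1/\theta$ such events, so some $H$ avoids them all. This $H$ has at most $s$ clauses. Two profiles $G_i$ and $G_j$ therefore violate the same clause of $H$. Then $N_{ij}$ violates that clause as well, a contradiction.

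The final set $\Gamma$ thus has at most $s^2$ clauses, and the profiles of $\mathcal P$ satisfying it are exactly those in $K$. Its guards may be exponentially large.

*Step 4: short guards.* For each $e\in\mathcal E$ covered by some tight $H$, choose a model of $H\wedge e$ whose profile $A_e$ is in $\mathcal P$. Tightness gives $A_e\in K$. There are fewer than $2^{s+1}$ of these profiles.

Fix a stage $i$. For every $H\in V$ not satisfied by $G_i$, fix a clause $C_H\in H\cap\nu_{G_i}$. Note that $C_H\in\gamma_i$.

Consider an $A_e$ with $\gamma_i\not\subseteq\beta_{A_e}$. By (1), $G_i\times A_e\in K$. So more than half of the theories $H\in V$ are satisfied by $G_i\times A_e$ but not by $G_i$. For each of them, $C_H\notin\beta_{A_e}$.

By averaging, given any nonempty collection of such profiles $A_e$, one clause of $\gamma_i$ lies outside $\beta_{A_e}$ for more than half of the collection. Repeating this at most $s+1$ times gives $\gamma_i'\subseteq\gamma_i$, with at most $s+1$ members, such that
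$$\gamma_i'\subseteq\beta_{A_e}\iff\gamma_i\subseteq\beta_{A_e}\qquad\text{for every }A_e. \tag{2}$$

Obtain $h$ from $\Gamma$ by replacing each guard $\gamma_i$ with $\gamma_i'$. Then $h$ implies $\Gamma$. By (2), every $A_e$ satisfies $h$.

Let $e\in\mathcal E$. If $h$ covers $e$, some model of $h\wedge e$ has its profile in $\mathcal P$, and hence in $K$. That model shows that more than a fraction $1-\theta$ of $V$ covers $e$. If $h$ does not cover $e$, then no $A_e$ was chosen. So no tight theory covers $e$, and again more than a fraction $1-\theta$ of $V$ agrees with $h$. $\square$

We can now prove the principal result.

**Theorem 2** *The following classes are exactly learnable from satisfiability in polynomial time, using membership queries and equivalence queries with hypotheses from the class:*

1. *all first-order Horn theories, provided that the counterexamples are Horn;*
2. *function-free Horn theories, with arbitrary counterexamples;*
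3. *range-restricted Horn theories, with arbitrary counterexamples.*

**Proof:** The learner works in phases $s=1,2,4,\dots$. At the start of a phase it obtains a program for an adequate set $\mathcal P$, and a program deciding satisfiability up to size $q(s)+s$. It lets $V$ be the set of all theories of the class that have size at most $s$.

The set $V$ is never written down. One fixed program recomputes it from the two programs just obtained and the answers received during the phase. All searches below are finite, use a fixed order, and are performed through Property 3. Each round takes one of two forms.

Suppose that a balanced set exists, and let $X$ be the first one. The learner asks the disjunctive query for the examples
$$\bigwedge_{C\in\nu_P}\neg C\qquad(P\in X).$$
Only a program describing $X$ is needed to write this query. A theory $H\subseteq\mathcal C$ covers the example for $P$ exactly when $H\cap\nu_P=\emptyset$, because $P$ is the profile of an actual structure. The learner keeps the members of $V$ that agree with the answer. Either answer removes at least a fraction $\theta$ of $V$.

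Suppose that no balanced set exists. The learner obtains the first hypothesis $h$ with the property in Theorem 1, and asks an equivalence query. If $h$ is accepted, it stops. If the counterexample has size greater than $s$, it ends the phase. Otherwise it keeps the members of $V$ that disagree with $h$ on the counterexample. These form less than a fraction $\theta$ of $V$.

A phase also ends when $V$ is empty. Since initially $|V|<2^{s+1}$, a phase has at most $(s+1)(s+2)^2$ rounds. All stored information, queries and hypotheses have length polynomial in $s$. Hence the phase takes time polynomial in $s$.

If $s\ge|T|$, the target is never removed from $V$. Such a phase ends only with success or with a counterexample longer than $s$. So $s$ never exceeds twice the maximum of $1$, $|T|$ and the size of the longest counterexample received. $\square$

### 4.2 Membership queries alone

Let $\mathcal L$ be any fixed decidable set of clauses. An ***$\mathcal L$-theory*** is a finite subset of $\mathcal L$. The clauses need not be Horn, and entailment need not be decidable.

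**Definition 6** *A set of labelled examples* teaches $T$ up to size $s$ *if $T$ agrees with it, and every $\mathcal L$-theory of size at most $s$ that agrees with it is equivalent to $T$. The least total length of such a sample is $\tau_s(T)$.*

The queries and answers of any membership-query learner that is correct up to size $s$ form such a sample. So $\tau_s(T)$ bounds its running time on $T$ from below. In learning from satisfiability there is a converse.

**Theorem 3** *There is a learner that, given $s$, identifies every $\mathcal L$-theory $T$ of size at most $s$ from satisfiability, using membership queries alone, in time polynomial in $s$ and $\tau_{2s}(T)$.*

**Proof:** The learner tries $t=1,2,4,\dots$. By Property 3 it obtains programs deciding satisfiability up to size $2s+t$, and entailment between theories of size at most $2s$. These determine the set $V$ of $\mathcal L$-theories $H$ with $|H|\le s$ and $\tau_{2s}(H)\le t$. They also determine a first teaching sample of length at most $t$ for each $H \in V$.

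Let $Pos(H)$ consist of the examples $H\wedge e$, where $e$ is a positive example of that sample. Then
$$T\text{ covers every member of }Pos(H)\quad\Longrightarrow\quad H\models T. \tag{3}$$
Indeed, $T\wedge H$ has size at most $2s$. It covers the positive examples by assumption, and it rejects the negative ones because $H$ does. So it is equivalent to $H$.

At the start of a round, call an example of size at most $s+t$ ***rare*** if at most half of $V$ covers it. The learner asks the disjunctive query for all rare examples.

If the answer is positive, binary search with $O(s+t)$ further disjunctive queries finds a rare example covered by $T$. Keeping the theories that cover it at least halves $V$.

If the answer is negative, the learner discards every theory that covers a rare example. If any theories remain, it chooses one, $H$, such that no strictly weaker theory remains. It then queries the members of $Pos(H)$. None of these is rare, since $H$ covers them all. If $T$ rejects one, keeping the theories that reject it leaves less than half of the set with which the round began. If $T$ covers them all, the learner tests $T\models H$ clause by clause. It outputs $H$ if the test succeeds, and otherwise doubles $t$. It also doubles $t$ when $V$ becomes empty.

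By (3), every output is correct. Each value of $t$ takes at most $s+2$ rounds, each of time polynomial in $s+t$. Once $t\ge\tau_{2s}(T)$, the target belongs to $V$ throughout. The final test cannot then fail, because $T$ would be strictly weaker than $H$. $\square$

The teaching length can be bounded by a model-theoretic quantity.

**Definition 7** *A* characteristic set *for $T$ is a set of models of $T$ such that every clause of $\mathcal L$ not entailed by $T$ is false in one of them. Let $\chi(T)$ be the least size of such a set, or $\infty$ if there is no finite one.*

**Corollary 1** *Let $\mathcal L$ be closed under disjunction, as the set of all clauses is. Given $s\ge|T|$, the learner of Theorem 3 runs in time polynomial in $s$ and $\chi(T)$.*

**Proof:** Take a characteristic set of finite size $\chi(T)$. For each of its models, form the set of $\mathcal L$-clauses of size at most $2s$ that are false in it. Let $F_1,\dots,F_r$ be the distinct maximal sets so obtained.

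Take $\neg C$, for $C\in T$, as negative examples, and $\bigwedge_{C\in F_i}\neg C$, for $i\le r$, as positive examples. An $\mathcal L$-theory of size at most $2s$ that agrees with these entails $T$. It also contains no clause of any $F_i$, so it is entailed by $T$. Thus the sample teaches $T$ up to size $2s$.

By Property 2, it remains to give a short program for each $F_i$. For $j\ne i$, choose $C_{ij}\in F_i\setminus F_j$. For an $\mathcal L$-clause $C$ of size at most $2s$,
$$C\in F_i\iff T\not\models C\vee\bigvee_{j\ne i}C_{ij}.$$
The forward implication is immediate. Conversely, if the disjunction is not entailed, it is false in a member of the characteristic set. All its disjuncts then lie in one $F_k$, and necessarily $k=i$.

The complement of $F_i$ among these clauses is therefore enumerable from $T$, $s$ and the $C_{ij}$. Supplying its cardinality gives a halting program for $F_i$ of length polynomial in $s$ and $r$. $\square$

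For function-free clauses the size bound can be removed, and $\chi(T)$ is a lower bound for every individual target.

**Theorem 4** *Let $\mathcal L$ be a decidable set of function-free clauses that is closed under disjunction. Consider learners from satisfiability that use only membership queries, receive no size bound, and never give a wrong output on an $\mathcal L$-theory.*

1. *Every such learner asks at least $\chi(T)$ queries before halting on $T$. In particular, none halts if $\chi(T)=\infty$.*
2. *One such learner halts on every $T$ with $\chi(T)<\infty$, in time polynomial in $|T|$ and $\chi(T)$.*

**Proof:** For (1), suppose that the learner halts after fewer than $\chi(T)$ positive answers. Choose a witnessing model for each. Some $C\in\mathcal L$ is true in all these models but is not entailed by $T$. The inequivalent target $T\wedge C$ gives the same answers, a contradiction.

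For (2), we first construct an equivalence test for a given $\mathcal L$-theory $H$. Call clauses $D_1,\dots,D_r\in\mathcal L$ ***separated*** if $H$ entails none of them, but entails $D_i\vee D_j$ whenever $i\ne j$. A model of $H$ falsifies at most one of them, so $r\le\chi(H)$.

Entailment between function-free theories is decidable. So $u+1$ halting tests either find the largest such $r$ or show that it exceeds $u$. Given the largest $r$, a short program finds the first separated family of that size and enumerates the sets
$$F_i=\{C\in\mathcal L: H\not\models C\vee D_i\}.$$

Every $\mathcal L$-clause not entailed by $H$ lies in some $F_i$, since otherwise it would extend the family. Each $F_i$ is also closed under disjunction. For if $C,C'\in F_i$ and $C\vee C'\notin F_i$, replacing $D_i$ by $C\vee D_i$ and $C'\vee D_i$ would give a larger separated family. By compactness, $H$ is consistent with $\{\neg C:C\in F_i\}$. Property 2 turns this set into a short example $e_i$.

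The test asks whether $T\models H$ and whether $T$ covers every $e_i$. It succeeds if $T$ is equivalent to $H$. Conversely, if it succeeds, no clause of $T$ lies in any $F_i$. So $H\models T$, and the two are equivalent.

For $u=1,2,4,\dots$, run the learner of Theorem 3 for $u$ steps with each bound $s\le u$. Test each output whose largest separated family has size at most $u$, and stop at the first success. Corollary 1, with $s=|T|$, gives the time bound. $\square$

**Example 2** *Let $\Sigma$ contain only predicates of positive arity, and let $\mathcal L$ contain all clauses. Call a clause* connected *if its body is nonempty, contains all its variables, and is connected through shared variables. The models of a theory of connected clauses are closed under disjoint unions. The union of one countermodel for each non-consequence shows that $\chi(T)=1$. So all connected theories, Horn or not and of any arity, are learnable from satisfiability in polynomial time with membership queries alone.*

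The same task takes exponential time in learning from entailment, even with a size bound. Consider the $2^{n^2-n+1}$ directed graphs $G$ on $\{1,\dots,n\}$ that contain the path $1\to\cdots\to n$. Each gives a connected clause $C_G$, of size polynomial in $n$, that is false exactly on the $n$-tuples whose edge pattern is $G$.

Let the target be empty. Each non-tautologous query $c_j$ has a countermodel with at most $|c_j|$ elements. If $\sum_j|c_j|<2^{n-1}$, these countermodels contain fewer than $2^{n^2-n}$ tuples of length $n$ in total. Some $C_G$ is then true in all of them, and the answers do not distinguish it from the target.

### 4.3 Beyond Horn theories

**Theorem 5** *For infinitely many $n$, there are a 2-CNF theory $B$ over $n$ propositions and a family of Horn theories $H$ over the same propositions, of size polynomial in $n$, with the following property. Every learner with membership and equivalence queries needs, in the worst case, $2^{\Omega(\sqrt n)}$ queries or a hypothesis with $2^{\Omega(\sqrt n)}$ clauses for each of these tasks:*

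1. *learning $B\wedge H$ from satisfiability;*
2. *learning $H$ in the intensional setting with background theory $B$.*

*Hypotheses may be arbitrary clausal theories over the $n$ propositions, and membership queries may have any size. Each counterexample has only $n$ literals, and in the first task it is Horn.*

**Proof:** We use the following result of [Gallager, 1963]. There are constants $d$ and $\delta>0$ such that, for every large $m$ divisible by $d$, some binary linear code $Z$ of length $m$ has dimension at least $m/2$ and minimum distance at least $\delta m$, and is defined by at most $m/2$ parity checks on at most $d$ positions each.

Let $m=w^2$, where $w$ is a large multiple of $d$. Arrange the positions in $w$ rows of length $w$. Take vectors $x,u$ of $m$ propositions each. Let $\Phi$ state that $u$ has at most one 1 in each row and that $x\oplus u\in Z$. This is a CNF of polynomial size. Put
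$$F=\Phi\wedge(x\ne u).$$

*Every CNF for $F$ has at least $e^{w/2}$ clauses.* Choose $u$ at random with exactly one 1 in each row. The assignment $(u,u)$ must falsify some clause. That clause mentions at least $m/2$ propositions of $x$. Otherwise a nonzero codeword $c$ vanishes at all the positions mentioned, and the model $(u\oplus c,u)$ of $F$ falsifies the clause as well.

A random row of $u$ matches prescribed values at $k$ positions with probability at most $e^{-k/w}$. Indeed, the probability is $1-k/w$ if all the values are 0, and at most $1/w$ otherwise. So each clause is falsified by $(u,u)$ with probability at most $e^{-w/2}$. The bound follows.

*Short theories approximate $F$.* Choose $m$ independent sets $S_1,\dots,S_m$, each containing one uniformly random position from every row. Let
$$R=\Phi\wedge\bigwedge_{k=1}^{m}\ \bigvee_{p\in S_k}x_p .$$
If $u$ has at most one 1 in each row, it vanishes on $S_k$ with probability at least $(1-1/w)^w\ge1/4$. With probability at least $1-(w+1)^w(3/4)^m\ge1/2$, every such $u$ vanishes on some $S_k$. Condition on this event. Then $R\models F$.

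In any model of $F$, the vector $x$ has at least $\delta w^2-w$ ones. Before conditioning, it vanishes on $S_k$ with probability at most $e^{1-\delta w}$. After conditioning, a fixed model of $F$ therefore falsifies $R$ with probability at most
$$\eta=2m\,e^{1-\delta w}.$$

*The targets.* For every proposition $v$ add a proposition $v'$, so that $n=4w^2$. Let $B$ consist of the clauses $v\vee v'$ and $\neg v\vee\neg v'$. Obtain the Horn theory $H$ from $R$ by replacing each positive literal $v$ with $\neg v'$. Then $B\wedge H$ is equivalent to $B\wedge R$.

*The teacher.* Answer all queries according to $B\wedge F$. If a hypothesis $h$ has fewer than $e^{w/2}$ clauses, then neither $h$ nor $B\wedge h$ is equivalent to $B\wedge F$. Otherwise substituting $\neg v$ for $v'$ in $h$ would give too short a CNF for $F$. So there is a distinguishing truth assignment. In the first task, return it as a conjunction of literals. In the second, return the clause falsified by that assignment alone.

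Every answer is determined by whether $B\wedge F\wedge e$ is satisfiable for a single example $e$. If it is not, neither is $B\wedge H\wedge e$. If it is, a fixed model satisfies $B\wedge H\wedge e$ with probability at least $1-\eta$. So any run with fewer than $1/\eta$ queries, all of whose hypotheses have fewer than $e^{w/2}$ clauses, is a legitimate and unsuccessful run for some target. $\square$

## 5 Related work

The settings and questions come from [De Raedt, 1997], who credits coverage by satisfiability to [Wrobel and Džeroski, 1995].

The closest algorithms are those of [Khardon, 1999] for function-free Horn theories and [Arias and Khardon, 2002] for range-restricted and constrained ones. They use much weaker queries than ours, and their bounds are exponential in the arity and the number of variables. Polynomial bounds for certain acyclic classes of bounded arity appear in [Arimura, 1997; Reddy and Tadepalli, 1998]. [Konev *et al.*, 2018] survey these results and record polynomial dependence on the number of variables as an open problem. Theorem 2 obtains that dependence in learning from satisfiability. It makes no claim about learning from entailment.

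Several of our methods have known origins.

* The alternative between a splitting query and a representative hypothesis underlies [Hegedüs, 1995; Hellerstein *et al.*, 1996].
* Step 3 of Theorem 1 develops an argument of [Angluin *et al.*, 1992], also used by [Arias *et al.*, 2006]: two assignments that violate the same Horn clause have an intersection that violates it. Products were used in first-order query learning by [Khardon, 1999].
* [Bshouty *et al.*, 1996] used queries to simulate a computational oracle.
* Property 2 is a clausal form of finite axiomatization with additional symbols [Kleene, 1952]. The counting in Property 3 is standard in the theory of bounded queries [Beigel *et al.*, 1993].

Teaching samples were studied by [Goldman and Kearns, 1995]. Their connection with membership-query learning of conjunctive queries is developed in [ten Cate and Dalmau, 2022]. Definition 7 adapts the characteristic models of [Kautz *et al.*, 1995; Khardon and Roth, 1996]. The case $\chi(T)=1$ corresponds to the Armstrong models of [Fagin, 1982].

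The teacher in Theorem 5 follows the method of approximate fingerprints [Angluin, 1990]. Exact learning of DNF with DNF hypotheses and ordinary membership queries was investigated by [Hellerstein and Raghavan, 2005].

## 6 Conclusions

Once queries are allowed, difficulty no longer increases along De Raedt's hierarchy. Horn-CNF is polynomially learnable from interpretations and from entailment. It ceases to be so with a 2-CNF background theory, and is learnable again from satisfiability. In that last setting learnability extends to all function-free and all range-restricted Horn theories. With Horn counterexamples it extends to the whole of Horn logic. It fails as soon as clauses may have two positive literals.

Two questions are left open. The first is whether unrestricted Horn theories remain learnable against non-Horn counterexamples. Our proof uses the restriction only in Property 4. The second is how much survives when examples are confined to the target's alphabet, or to a language with a decidable satisfiability problem. Property 2 is then unavailable.
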